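# On the equivalence of existence and consistency of the MLE under finite mixtures of location-scale distributions with a structural parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the component densities for which the maximum likelihood estimator is strongly consistent under finite mixtures of location-scale distributions with a common scale. Suppose the mixture is identifiable with finite entropy, the component density is continuous and vanishes at infinity, and at least two components are fitted. Then either the likelihood is almost surely unbounded at every sample size, or the estimator eventually exists and is strongly consistent. No rate of decay and no compactness are assumed. For component densities that are Hölder continuous or of bounded variation, an explicit condition on level sets decides between the two cases. Examples show that no weaker modulus of continuity suffices for this criterion, and that the dichotomy is false for a single component. Both main results are extended to multivariate elliptical mixtures.

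## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations with density

$$
g(x;\Psi,\sigma)=\sum_{j=1}^m\alpha_jf(x;\mu_j,\sigma),\qquad f(x;\mu,\sigma)=\frac1\sigma f\Big(\frac{x-\mu}{\sigma}\Big).\tag{1}
$$

The kernel $f$ is a known probability density, $m$ is the order, and $\Psi$ is the distribution function with mass $\alpha_j$ at $\mu_j$. The scale $\sigma$, shared by all components, is the structural parameter. We ask for which kernels the maximum likelihood estimator (MLE) of $(\Psi,\sigma)$ is strongly consistent.

A common scale is the simplest protection against the unbounded likelihood of mixtures with unequal scales; see McLachlan and Peel (2000) for background and applications. The protection is not automatic. As $\sigma\to0$, a component placed at one observation contributes a factor of order $1/\sigma$, and whether the other observations offset this factor depends on $f$.

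Consistency proofs for such models descend from Wald (1949) and Kiefer and Wolfowitz (1956). Their general form, studied by Perlman (1972), uses an integrability condition on the supremum of the log-likelihood ratio of a block of observations. For Model (1) with a normal kernel, Chen (2017) proved consistency over the unrestricted parameter space. The work closest to ours is Liu, Li, Liu and Pu (2019), who did the same for continuous kernels satisfying

$$
f(x)\le\min\{v_0,\ v_1|x|^{-\beta}\}\quad\text{for some }v_0,v_1>0\text{ and }\beta>1,\tag{2}
$$

and who also treated elliptical kernels. The same bound is used for unequal scales by Tanaka and Takemura (2006). Coretto and Hennig (2025) allow a general data distribution for elliptical mixtures, with an eigenvalue constraint and a monotone generator of power decay.

Bound (2) does two jobs: it keeps the likelihood finite in large samples, and it forces consistency. In general these are different properties, since an MLE can exist and yet be inconsistent (Bahadur, 1958; Ferguson, 1982). Can this happen under Model (1) once (2) is dropped? And what is the exact condition behind (2)? We have not found either question in the literature.

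We show that boundedness of the two-component likelihood with positive probability, at a single sample size, can replace (2) for every order. No integrability of the supremum is needed. For a wide class of kernels we then give an explicit necessary and sufficient condition. These results are stated in Section 2 and proved in Section 3. Section 4 contains applications and counterexamples, Section 5 treats elliptical mixtures, and Section 6 concludes.

## 2. Main results

Let $\boldsymbol\Psi_m$ be the set of distribution functions with at most $m$ support points. The MLE $(\hat\Psi,\hat\sigma)$ maximizes

$$
\ell_n(\Psi,\sigma)=\sum_{i=1}^n\log g(X_i;\Psi,\sigma)
$$

over $\boldsymbol\Psi_m\times(0,\infty)$. The true value is $(\Psi_0,\sigma_0)$, where $\Psi_0\in\boldsymbol\Psi_m$ may have fewer than $m$ support points. As in Liu et al. (2019), mixing distributions are compared by

$$
D(\Psi_1,\Psi_2)=\int|\Psi_1(\mu)-\Psi_2(\mu)|e^{-|\mu|}\,d\mu .
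$$

For $x=(x_1,\ldots,x_n)$, put

$$
L_{m,n}(x)=\sup_{\Psi\in\boldsymbol\Psi_m,\ \sigma>0}\ \prod_{i=1}^ng(x_i;\Psi,\sigma).
$$

We write $|A|$ for the Lebesgue measure of a set $A$. The first four conditions below are those of Liu et al. (2019), with their numbering.

- **C1.** The map $(\Psi,\sigma)\mapsto g(\cdot\,;\Psi,\sigma)$ is one-to-one on $\boldsymbol\Psi_m\times(0,\infty)$.
- **C2.** $\mathbb E|\log g(X_1;\Psi_0,\sigma_0)|<\infty$.
- **C3.** The kernel satisfies (2).
- **C4.** The kernel is continuous.
- **C5.** $f(x)\to0$ as $|x|\to\infty$.
- **E.** For some $k\ge1$, the function $L_{2,k}$ is finite on a set of positive Lebesgue measure.

**Theorem 1.** *Assume C1, C2, C4, C5 and E, and let $m\ge1$. Almost surely, the MLE exists for all large $n$. If an estimator $(\bar\Psi,\bar\sigma)$ with values in $\boldsymbol\Psi_m\times(0,\infty)$ satisfies*

$$
\liminf_{n\to\infty}n^{-1}\{\ell_n(\bar\Psi,\bar\sigma)-\ell_n(\Psi_0,\sigma_0)\}\ge0\quad\text{almost surely},\tag{3}
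$$

*then $D(\bar\Psi,\Psi_0)\to0$ and $\bar\sigma\to\sigma_0$ almost surely.*

Condition E involves the kernel alone. If it fails, then $L_{m,n}\ge L_{2,n}=\infty$ almost everywhere for all $m\ge2$ and $n\ge1$. This gives a dichotomy.

**Corollary 1.** *Assume C1, C2, C4 and C5, and let $m\ge2$. Exactly one of the following holds.*

*(i) For every $n$, the likelihood is almost surely unbounded.*

*(ii) Almost surely, the MLE exists for all large $n$, $D(\hat\Psi,\Psi_0)\to0$ and $\hat\sigma\to\sigma_0$.*

*Case (ii) occurs if and only if E holds. In particular, it occurs whenever the MLE exists with positive probability at one sample size.*

We next make Condition E explicit. Consider the following condition on a nonnegative function $h$.

- **C3′.** There is $\gamma\in(0,1)$ such that every sufficiently long bounded interval $I$ satisfies
$$
\big|\{x\in I:\ h(x)>|I|^{-1-\gamma}\}\big|\le|I|^{1-\gamma}.
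$$

Call a bounded continuous function $h\ge0$ *tame* if there is $r>0$ such that, for all small $t>0$, at most $t^{-r}$ connected components of $\{h>t\}$ contain a point where $h>2t$.

A continuous function of total variation $V<\infty$ has at most $1+V/t$ such components, so it is tame. A density that is Hölder continuous of order $a>0$ is also tame: each such component has length at least a constant times $t^{1/a}$, and their total length is at most $1/t$. Every tame density satisfies C5, because $\{f>2t\}$ lies in finitely many bounded intervals.

**Theorem 2.** *Assume C4.*

*(a) If E holds, then $f$ satisfies C3′.*

*(b) If $f\le h$ for a tame function $h$ satisfying C3′, then E holds. Moreover, there is $N_0$ such that $L_{m,n}<\infty$ almost everywhere whenever $n\ge N_0m$.*

**Corollary 2.** *Assume C1 and C2, and let $m\ge2$. If $f$ is tame, then case (ii) of Corollary 1 occurs if and only if $f$ satisfies C3′.*

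The right side of (2) is tame and satisfies C3′. Hence C3 and C4 imply C5 and E, and the univariate theorem of Liu et al. (2019) is a special case of Theorems 1 and 2.

## 3. Proofs

### 3.1. Preparatory lemmas

The main task is to keep the scale away from zero. Under C3, the set on which a narrow component is appreciable lies in a short interval, and the Glivenko–Cantelli theorem bounds the number of observations in it. Without C3 these sets can be arbitrarily complicated. We show instead that if they keep capturing a positive fraction of the sample, then Condition E fails.

Under C4, $L_{m,n}$ is lower semicontinuous, hence Borel. We use two elementary relations. For $b>0$,

$$
L_{m,n}(a+bx_1,\ldots,a+bx_n)=b^{-n}L_{m,n}(x).\tag{4}
$$

Also, giving weight $1/2$ to each of the locations $\mu$ and $x_1-\sigma z$ shows that

$$
L_{2,n}(x)\ge2^{-n}\sigma^{-1}f(z)\prod_{i=2}^nf(x_i;\mu,\sigma)\quad\text{for all }z,\mu,\sigma.\tag{5}
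$$

Fix a point $z_0$ with $f(z_0)>0$. The lemmas that do not involve the kernel are stated in $\mathbb R^p$, for use in Section 5. The first is in the spirit of Talagrand (1987), who traced every failure of the Glivenko–Cantelli property to a set of positive measure on which the class is irregular.

**Lemma 1.** *Let $X_1,X_2,\ldots$ be i.i.d. with law $P$ on $\mathbb R^p$, and let $G_1,G_2,\ldots$ be Borel subsets of $(\mathbb R^p)^k$. Almost every sample path has the following property.*

*Suppose $n_l\to\infty$ and $T_l\subset\{1,\ldots,n_l\}$ satisfy $\liminf_l\#T_l/n_l>0$. Suppose that for each $j$ and all sufficiently large $l$, we have $(X_{i_1},\ldots,X_{i_k})\in G_j$ for all distinct $i_1,\ldots,i_k\in T_l$. Then there is a Borel set $A$ with $P(A)>0$ and $P^k(A^k\setminus\bigcap_jG_j)=0$.*

*Proof.* For $j,r\ge1$, choose a continuous $u_{jr}:(\mathbb R^p)^k\to[0,1]$ such that $e_{jr}=|u_{jr}-1_{G_j^c}|$ has $P^k$-integral at most $1/r$. Almost surely the empirical law $P_n$ converges weakly to $P$. By the strong law for U-statistics (Hoeffding, 1961), we also have almost surely

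$$
\lim_{n\to\infty} n^{-k}\sum_{i_1,\ldots,i_k\le n\ \text{distinct}}e_{jr}(X_{i_1},\ldots,X_{i_k})\le1/r\quad\text{for all }j,r.\tag{6}
$$

Fix a path with these properties, and let $n_l$ and $T_l$ be as in the statement.

The measures $\nu_l=n_l^{-1}\sum_{i\in T_l}\delta_{X_i}$ satisfy $\nu_l\le P_{n_l}$, so they are tight. Along a subsequence they converge weakly to a measure $\nu$ with $\nu\ne0$ and $\nu\le P$. The product measures $\nu_l^k$ then converge weakly to $\nu^k$.

For large $l$, the functions $u_{jr}$ and $e_{jr}$ agree on all tuples with distinct indices in $T_l$. Tuples with a repeated index carry mass at most $k^2/n_l$. Thus (6) gives $\int u_{jr}\,d\nu^k\le1/r$, and

$$
\nu^k(G_j^c)\le\int u_{jr}\,d\nu^k+\int e_{jr}\,dP^k\le2/r .
$$

Hence $\nu^k(G_j^c)=0$ for every $j$. Take $A=\{d\nu/dP>0\}$. ∎

The next lemma is a Steinhaus-type argument.

**Lemma 2.** *Let $U\subset(\mathbb R^p)^k$ be a Borel set invariant under all maps $(x_i)\mapsto(a+bx_i)$ with $a\in\mathbb R^p$ and $b>0$. If $U$ contains almost every point of $A^k$ for a Borel set $A$ with $|A|>0$, then $U^c$ is Lebesgue null.*

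*Proof.* We may assume $|A|<\infty$. For each $(a,b)$, the set of $x$ with $(a+bx_i)_i\in A^k\setminus U$ is null. By Fubini's theorem, for almost every $x$ the set of $(a,b)$ with this property is null.

Now let $x\notin U$. Continuity of translation in $L^1$ gives $|\bigcap_i(A-bx_i)|\to|A|$ as $b\to0$. So $(a+bx_i)_i\in A^k$ for a set of $(a,b)$ of positive measure, and by invariance none of these tuples lies in $U$. Therefore $x$ belongs to the exceptional null set. ∎

**Lemma 3.** *Assume C4 and E. Then $f$ is bounded. If the observations are i.i.d. from any absolutely continuous law $P$, then for every $m$,*

$$
\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \frac1n\sup_{\Psi\in\boldsymbol\Psi_m,\ \sigma\le\epsilon}\ell_n(\Psi,\sigma)=-\infty\quad\text{almost surely}.\tag{7}
$$

*Proof.* Let $k$ be as in E, and take $x$ with $L_{2,k}(x)<\infty$. Since $f$ is positive on an interval, some $(\mu,\sigma)$ makes the product in (5) positive. Letting $z$ vary in (5) shows that $f\le v_0$ for some $v_0\ge1$.

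We claim that almost surely

$$
\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \sup_{\mu,\ \sigma\le\epsilon}\frac1n\#\{i\le n:\ f(X_i;\mu,\sigma)>\sigma^{1/k}\}=0.\tag{8}
$$

Let $G_j$ be the open set of $x\in\mathbb R^k$ for which there are $\mu$ and $\sigma\le1/j$ with $f(x_i;\mu,\sigma)>\sigma^{1/k}$ for all $i$. For $x\in G_j$, (5) gives

$$
L_{2,k}(x)\ge2^{-k}f(z_0)\,\sigma^{-1+(k-1)/k}\ge2^{-k}f(z_0)\,j^{1/k}.
$$

Thus $\bigcap_jG_j\subset U$, where $U=\{L_{2,k}=\infty\}$.

Suppose (8) fails on a path with the property in Lemma 1. Then there are $n_l\to\infty$, $\sigma_l\le1/l$ and $\mu_l$ such that the sets

$$
T_l=\{i\le n_l:\ f(X_i;\mu_l,\sigma_l)>\sigma_l^{1/k}\}
$$

satisfy $\liminf_l\#T_l/n_l>0$. For $l\ge j$, every $k$-tuple indexed by $T_l$ lies in $G_j$. Lemma 1 yields a set $A$ with $P(A)>0$ and $P^k(A^k\setminus U)=0$. After removing from $A$ the points where the density of $P$ vanishes, we have $|A|>0$ and $|A^k\setminus U|=0$. By (4) and Lemma 2, $U^c$ is null. This contradicts E and proves (8).

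We finish by splitting the sample, as in Liu et al. (2019). On almost every path, (8) provides $\epsilon\le1$ such that the supremum in (8) is at most $1/(4km)$ for large $n$. Then, for any $\Psi\in\boldsymbol\Psi_m$ and $\sigma\le\epsilon$, all but at most $n/(4k)$ observations satisfy $g(X_i;\Psi,\sigma)\le\sigma^{1/k}$. The others satisfy $g(X_i;\Psi,\sigma)\le v_0/\sigma$. Hence

$$
\frac1n\ell_n(\Psi,\sigma)\le\frac1{4k}\log\frac{v_0}\sigma+\frac3{4k}\log\sigma\le\log v_0+\frac1{2k}\log\sigma,
$$

which implies (7). ∎

Theorem 2 needs two further lemmas, proved in the Appendix. Let $I_0=[0,1)^p$. For $0<s<1$, call a Borel set $S\subset I_0$ of positive measure *$s$-spread* if

$$
|S\cap Q|\le|S|\,|Q|^s\quad\text{for every dyadic cube }Q\subset I_0 .
$$

This property becomes stronger as $s$ increases. When $s$ is near one, such a set contains a large copy of most $n$-point patterns, however small its measure may be.

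**Lemma 4.** *Given $p$, $n$ and $\eta>0$, there is $s<1$ with the following property. If $S$ is $s$-spread, then for all $x\in I_0^n$ outside a set of measure at most $\eta$, there are $a\in[0,\frac12]^p$ and $b\in[\frac14,\frac12]$ with $a+bx_i\in S$ for every $i$.*

Conversely, a small set built from few intervals captures few patterns.

**Lemma 5.** *Let $A\subset\mathbb R$ be a union of at most $N$ intervals, $N\ge1$. Let $\mathcal Q$ be a semialgebraic family of polynomials of degree at most two on $\mathbb R^p$. Suppose $|\{y\in I_0:q(y)\in A\}|\le\delta$ for all $q\in\mathcal Q$, where $0<\delta\le1/3$. Then*

$$
\big|\{x\in I_0^k:\ q(x_1),\ldots,q(x_k)\in A\text{ for some }q\in\mathcal Q\}\big|\le C(N/\delta)^d\,\delta^k,
$$

*where $d=\binom{p+2}2$ and $C$ depends only on $k$ and $p$.*

### 3.2. Proof of Theorem 1

Write $g_0=g(\cdot\,;\Psi_0,\sigma_0)$ and $K_0=\mathbb E\log g_0(X_1)$. By C2, $n^{-1}\ell_n(\Psi_0,\sigma_0)\to K_0$ almost surely. Lemma 3 and the bound $\ell_n\le n\log(v_0/\sigma)$ show that, on almost every path, there are $0<\epsilon<\sigma_0<\Delta$ with

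$$
\limsup_{n\to\infty}\frac1n\sup_{\Psi\in\boldsymbol\Psi_m,\ \sigma\notin[\epsilon,\Delta]}\ell_n(\Psi,\sigma)<K_0.\tag{9}
$$

The rest is the argument of Wald (1949). Let $\Theta$ be the space of vectors $\theta=(\alpha_1,\ldots,\alpha_m,\mu_1,\ldots,\mu_m,\sigma)$, where each $\mu_j$ ranges over the one-point compactification of $\mathbb R$. Set $f(x;\infty,\sigma)=0$. By C4 and C5, the mixture $g_\theta(x)$ is continuous in $\theta$ for each $x$. The subset of $\Theta$ where $\sigma\in[\epsilon,\Delta]$ is compact.

By (9), for large $n$ the likelihood attains a positive global maximum on this subset. A maximizer has no weight at infinity, since moving that weight to $X_1-\sigma z_0$ would strictly increase the likelihood. So the MLE exists.

Let $\Theta_0$ consist of those $\theta$ that have no weight at infinity and represent $(\Psi_0,\sigma_0)$. Since $\int g_\theta\le1$, we have $\mathbb E\log g_\theta(X_1)\le K_0$, with equality only if $g_\theta=g_0$ almost everywhere. By continuity and C1, equality forces $\theta\in\Theta_0$.

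Fix a countable base of $\Theta$. Near any $\theta$, the log-densities are uniformly bounded above. By monotone convergence, each $\theta\notin\Theta_0$ has a basic neighborhood $V$ with

$$
\mathbb E\sup_{\theta'\in V}\log g_{\theta'}(X_1)<K_0 .
$$

By the strong law, almost surely $\limsup_nn^{-1}\sup_V\ell_n<K_0$ for all of these countably many $V$.

Let $\bar\theta_n$ represent an estimator satisfying (3). By (9) it eventually lies in a compact set, and it visits each such $V$ only finitely often. All its limit points therefore belong to $\Theta_0$. It follows that $\bar\sigma\to\sigma_0$ and that $\bar\Psi\to\Psi_0$ weakly. Dominated convergence gives $D(\bar\Psi,\Psi_0)\to0$. ∎

### 3.3. Proof of Theorem 2

By (4), it is enough in both parts to consider samples in $I_0^n=[0,1)^n$.

*Part (a).* Suppose $f$ violates C3′. Fix $n$ and $\eta>0$, take $s$ from Lemma 4, and put $\gamma=(1-s)/(4n)$. There are intervals $I$ of arbitrarily large length $R$ such that $F=\{f>R^{-1-\gamma}\}$ satisfies $|F\cap I|>R^{1-\gamma}$.

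Among the intervals obtained from $I$ by repeated bisection, including $I$, choose $J$ to maximize $|F\cap J|/|J|^s$. The maximum exists because this ratio is at most $|J|^{1-s}$. Comparison with $I$ gives $|J|^{1-s}\ge R^{1-s-\gamma}$, that is,

$$
|J|\ge R^{1-1/(4n)}.
$$

Let $\tau$ be the increasing affine map of $I_0$ onto $J$. By maximality, $\tau^{-1}(F\cap J)$ is $s$-spread.

By Lemma 4, for all $x$ outside a set of measure at most $\eta$, there are $a$ and $b\ge1/4$ with $\tau(a+bx_i)\in F$ for every $i$. Write $\tau(a+by)=(y-\mu)/\sigma$, so that $1/\sigma=b|J|$. Then (5) gives

$$
L_{2,n}(x)\ge2^{-n}f(z_0)\,\sigma^{-n}R^{-(1+\gamma)(n-1)}\ge8^{-n}f(z_0)\,R^{1/2}.
$$

Since $R$ is arbitrarily large, $|\{x\in I_0^n:L_{2,n}(x)\le T\}|\le\eta$ for every finite $T$. Letting $T\to\infty$ and then $\eta\to0$ shows that $L_{2,n}=\infty$ almost everywhere. As $n$ was arbitrary, E fails.

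*Part (b).* Let $h\le v_0$, and let $\gamma$ and $r$ be its constants in C3′ and in the definition of tameness. For large $R=2^j$, let $A_R$ be the union of those components of $\{h>R^{-1-\gamma}\}$ on which $h$ somewhere exceeds $2R^{-1-\gamma}$. There are at most $R^{2r}$ of them.

Consider the maps $q(y)=(y-\mu)/\sigma$ with $R\le1/\sigma<2R$. Each sends $I_0$ onto an interval of length at least $R$, so C3′ gives

$$
|\{y\in I_0:\ q(y)\in A_R\}|\le R^{-\gamma}.
$$

By Lemma 5, the $k$-tuples that some such $q$ sends into $A_R$ form a set of measure at most $CR^{(2r+\gamma)d-\gamma k}$. Fix $k$ so that this exponent is negative. The bounds are then summable over $j$.

Apply the Borel–Cantelli lemma to each set of $k$ coordinates. For almost every $x\in I_0^n$, all sufficiently small $\sigma$ and all $\mu$, fewer than $k$ of the points $q(x_i)$ lie in $A_R$. At the other points,

$$
f(x_i;\mu,\sigma)\le2R^{-1-\gamma}/\sigma\le8\sigma^\gamma .
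$$

For small $\sigma$, the likelihood of any $m$-component mixture is therefore at most

$$
(v_0/\sigma)^{mk}(8\sigma^\gamma)^{n-mk},
$$

which is bounded when $n\ge mk(1+1/\gamma)$. For $\sigma$ bounded away from zero, the bound $(v_0/\sigma)^n$ applies. ∎

## 4. Examples

We first record two simple ways of checking the conditions.

**Proposition 1.** *(a) If $f$ has unbounded support, then C1 holds for every $m$.*

*(b) If $f$ is bounded and $\int f^s<\infty$ for some $s\in(0,1)$, then C2 holds and $f$ satisfies C3′. Such an $s$ exists if $\int|x|^af(x)\,dx<\infty$ for some $a>0$.*

*Proof.* (a) Let $Q$ be the quantile function of $f$. The quantile function of $g(\cdot\,;\Psi,\sigma)$ differs from $\sigma Q$ by at most $\max_j|\mu_j|$. If two mixtures coincide, then $(\sigma_1-\sigma_2)Q$ is bounded, so $\sigma_1=\sigma_2$. The characteristic functions of the two mixing distributions then agree near zero. Being entire, they agree everywhere.

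(b) The mixture $g_0$ is bounded and $\int g_0^s<\infty$, so $g_0|\log g_0|\le Cg_0^s$ is integrable. By Markov's inequality,

$$
|\{f>R^{-1-\gamma}\}|\le R^{s(1+\gamma)}\int f^s,
$$

which gives C3′ when $s(1+\gamma)<1-\gamma$. Finally, Hölder's inequality gives

$$
\int f^s\le\Big\{\int(1+|x|)^af\Big\}^s\Big\{\int(1+|x|)^{-as/(1-s)}\Big\}^{1-s},
$$

and this is finite for $s$ close to one. ∎

Below, $\phi$ is the standard normal density.

**Example 1 (Unimodal kernels).** A continuous unimodal kernel is tame. Suppose it satisfies C3′, and let $x_0$ be a mode. Applying C3′ to the interval between $x_0$ and $x$ gives $f(x)\le|x-x_0|^{-1-\gamma}$ for large $|x|$. Thus C3, C3′ and E are equivalent in this class, and the tail bound of Liu et al. (2019) cannot be weakened within it.

**Example 2 (Kernels without a power envelope).** Let $f(x)=\sum_jw_j\phi(x-c_j)$, where the centers are arbitrary and the probabilities $w_j$ satisfy $\sum_jw_j^s<\infty$ for some $s<1$. This kernel is Lipschitz and $\int f^s<\infty$. By Proposition 1 and Theorems 1 and 2, the MLE is strongly consistent for every order. For $w_j\propto j^{-2}$ and $c_j=2^j$, the kernel has no moment of positive order and violates (2) for every $\beta>0$.

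**Example 3 (The Hölder assumption is sharp).** Let $\omega$ be an increasing concave modulus of continuity that is not $O(\delta^a)$, as $\delta\to0$, for any $a>0$. We construct a kernel with modulus $O(\omega)$ and all moments finite, for which $L_{m,n}=\infty$ almost everywhere for all $m,n\ge1$.

Set $R_1=1$. For $l\ge2$, choose an integer $v=v_l$ such that

$$
\omega(2^{-v})\ge2^{-v/l^2}\qquad\text{and}\qquad R_l:=2^{2v/l^2}\ge4R_{l-1}.
$$

Put $u=v-\lceil v/l\rceil$ and $Z_l=\{j2^{-u}:0\le j<2^u\}$. Define

$$
\psi_l(y)=\{1-2^{v-1}\operatorname{dist}(y,Z_l)\}_+,\qquad f(x)=c\sum_{l\ge2}R_l^{-1/2}\psi_l(x/R_l-2),
$$

where $c$ is a normalizing constant.

(a) The summands are supported on the disjoint intervals $[R_l,3R_l]$ and have integrals at most $2R_l^{(1-l)/2}$. So all moments are finite, and C1, C2, C3′, C4 and C5 hold.

(b) Over a distance $\delta$, the $l$th summand changes by at most $\omega(2^{-v})\min(1,2^v\delta)\le\omega(\delta)$. The sum equals the maximum of the summands, so $f$ has modulus $c\,\omega$.

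(c) We have $\psi_l\ge1/2$ on $S_l=Z_l+[0,2^{-v})$. The fraction of $S_l$ in a dyadic interval of length $2^{-j}$ is at most $2^{-j}$ for $j\le u$, at most $2^{-u}$ for $u\le j\le v$, and at most $2^{v-u-j}$ for $j\ge v$. Hence $S_l$ is $(u/v)$-spread, and $u/v\to1$.

By Lemma 4, outside a subset of $[0,1)^n$ whose measure tends to zero, there is a map $(y-\mu)/\sigma=R_l(2+a+by)$ with $f(x_i;\mu,\sigma)\ge cR_l^{1/2}/8$ for all $i$. Together with (4), this gives $L_{1,n}=\infty$ almost everywhere.

**Example 4 (Bounded likelihood without consistency).** We show that $L_{2,k}$ cannot be replaced by $L_{1,k}$ in Condition E, and that C5 cannot be omitted from Theorem 1. Take $R_l=20l$ for the first purpose and $R_l=20$ for the second.

Let $c_l=(l+4)!$, and write $\|t\|$ for the distance from $t$ to the integers. Given $\delta_l\in(0,1/4)$ and a positive integer $q_l$, let $\pi_l:\mathbb R\to[0,1]$ be continuous, equal to one on $\{|y|\le l,\ \|q_ly\|\le\delta_l\}$, and zero outside $\{|y|<l+1,\ \|q_ly\|<2\delta_l\}$. Put

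$$
f(x)=c\Big\{(1-|x|)_++\sum_{l\ge1}\frac{20}{R_l}\,(\phi\pi_l)\Big(\frac{x-c_l}{R_l}\Big)\Big\}.
$$

The terms are supported on the disjoint blocks $B_0=[-1,1]$ and $B_l=\{|x-c_l|\le(l+1)R_l\}$.

Since $\int\pi_l\le8(l+1)\delta_l$ for every $q_l$, we can first choose the $\delta_l$ so that the integral of the series against $1+x^2$ is at most $1/2$. Then $2/3\le c\le1$, $f\le1$ and $\int x^2f\le1$. Conditions C1, C2 and C4 hold, and C5 holds when $R_l=20l$.

For any $x\in\mathbb R^n$, the set $\{t:\max_i\|tx_i\|\le\delta_l\}$ has bounded gaps, by the classical recurrence of linear flows on a torus. So for all large $q$, some $b\in[1-1/(2l),1]$ satisfies $\max_i\|qbx_i\|\le\delta_l$. Choose $q_l$ so that, for each $n\le l$, such a $b$ exists for all $x\in[-l,l]^n$ outside a set of measure $2^{-l}$.

(a) *The likelihood is bounded.* Fix a sample with distinct entries, and put $y_i=(x_i-\mu)/\sigma$. We claim that for small $\sigma$, any three of the $y_i$ that lie in blocks lie in the same block.

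Otherwise, along a sequence $\sigma\to0$, there are three such points $y<y'<y''$ with $y''\in B_l$ and $y\notin B_l$. Necessarily $l\to\infty$, so $y''-y\sim c_l$, while one of $y'-y$ and $y''-y'$ is $o(c_l)$. This is impossible, because $(y'-y)/(y''-y)$ belongs to a finite subset of $(0,1)$ determined by the sample.

Thus for small $\sigma$, each component either is positive at no more than two observations, or is bounded on the sample by 20 times a normal density with standard deviation $R_l\sigma$, where $R_0=1$. The maximized normal likelihood is finite, so $L_{1,n}<\infty$ for $n\ge3$.

If $R_l=20$, each component is $O(\sigma^{-1}e^{-\kappa/\sigma^2})$ at all but two observations, with $\kappa>0$ depending on the sample. Hence in this case $L_{2,n}<\infty$ for $n\ge5$, and E holds.

(b) *Near-maximizers are inconsistent.* The map $(y-\mu)/\sigma=c_l+R_lby$, with $b$ as above, gives $f(x_i;\mu,\sigma)=20cb\,\phi(bx_i)$. Letting $l\to\infty$ and using the Borel–Cantelli lemma, we obtain

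$$
L_{1,n}(x)\ge\prod_{i=1}^n20c\,\phi(x_i)\quad\text{for almost every }x .
$$

If the data have density $f$, so that $\sigma_0=1$, then almost surely

$$
\liminf_{n\to\infty}n^{-1}\log L_{1,n}(X_1,\ldots,X_n)\ge\log\frac{40}{3\sqrt{2\pi e}}>\log3 .
$$

But $\ell_n(\Psi,\sigma)\le n\log(1/\sigma)$. Take $m=1$ in the first case and $m=2$ in the second. Any estimator whose log-likelihood is within a constant of the supremum satisfies (3), yet has $\bar\sigma<1/3$ eventually.

## 5. Extension to the multivariate case

Let $p\ge2$, and let the observations have density

$$
g(x;\Psi,\Sigma)=\sum_{j=1}^m\alpha_j(\det\Sigma)^{-1/2}f_0\{(x-\mu_j)^\top\Sigma^{-1}(x-\mu_j)\},\qquad x\in\mathbb R^p.\tag{10}
$$

Here $f_0$ is a known generator, and $\Sigma$ ranges over all positive definite matrices. Define $\ell_n$ and $L_{m,n}$ as before, and use the weight $\exp(-\sum_r|\mu_r|)$ in $D$.

Conditions C1\*, C2\* and E\* are C1, C2 and E for Model (10). Condition C4\* is continuity of $f_0$ on $[0,\infty)$, and C5\* is $f_0(t)\to0$ as $t\to\infty$. For a nonnegative function $h$ on $[0,\infty)$, the level-set condition becomes the following.

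- **C3′\*.** There is $\gamma\in(0,1)$ such that every parallelepiped $I\subset\mathbb R^p$ of sufficiently large volume satisfies
$$
\big|\{y\in I:\ h(y^\top y)>|I|^{-1-\gamma}\}\big|\le|I|^{1-\gamma}.
$$

**Theorem 3.** *Assume C4\*.*

*(a) Under C1\*, C2\*, C5\* and E\*, almost surely the MLE exists for all large $n$, $D(\hat\Psi,\Psi_0)\to0$ and $\hat\Sigma\to\Sigma_0$.*

*(b) If E\* holds, then $f_0$ satisfies C3′\*. Conversely, E\* holds if $f_0\le h$ for a tame function $h$ satisfying C3′\*.*

The proof is in the Appendix. Corollaries 1 and 2 therefore hold for Model (10). Taking $h(t)=\min\{v_0,v_1t^{-\beta/2}\}$ with $\beta>p$ recovers the multivariate theorem of Liu et al. (2019).

**Example 5 (Generators with a moment).** Let $f_0$ be Hölder continuous, or continuous and of bounded variation. It is integrable because $p\ge2$, so it is tame and satisfies C5\*. Suppose the kernel has a moment of some positive order. The proof of Proposition 1(b) then gives C2\* and C3′\*. The MLE is thus strongly consistent whenever the model is identifiable, with no monotonicity or pointwise tail bound on the generator.

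## 6. Summary and discussion

Under mild standing conditions, the MLE for a mixture with a structural scale parameter is strongly consistent as soon as it exists with positive probability. For tame kernels this happens exactly when C3′ holds.

The second component is essential. By (5), a component that covers the whole sample at a tiny scale, even with rather low density, lets another component make the likelihood enormous. Every kernel that could draw $\hat\sigma$ to zero in large samples is therefore exposed by an infinite likelihood in small ones. Example 4 shows that a single location-scale family gives no such warning.

Lemma 3 does not require the model to be correctly specified, so it also applies to any absolutely continuous data distribution. We have kept the entropy condition C2 and do not claim that it is necessary. For kernels that are not tame, Condition E remains exact, but we have no equally explicit description of it. Example 3 shows that C3′ is then insufficient.

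## A. Appendix

### A.1. Proof of Lemma 4

Estimate (11) below is a form of the standard half-derivative smoothing of the Radon transform (Natterer, 1986). Combining such an estimate with a passage to a subcube where the set is well spread, as in Section 3.3, is a familiar method for finding patterns in thin sets; see Kuca, Orponen and Sahlsten (2023).

Let $\rho=1_S/|S|$, and let $\rho_j$ be its average over dyadic cubes of side $2^{-j}$. Then $\rho_0=1_{I_0}$ and $\rho_j\le M^j$, where $M=2^{p(1-s)}$. With $\Gamma=[0,\frac12]^p\times[\frac14,\frac12]$, define

$$
\Lambda_j(x)=\int_\Gamma\prod_{i=1}^n\rho_j(a+bx_i)\,da\,db,\qquad x\in I_0^n,
$$

and define $\Lambda$ in the same way from $\rho$. We have $\Lambda_0=|\Gamma|$. Since $\rho_j\to\rho$ almost everywhere and $\rho_j\le1/|S|$, dominated convergence gives $\Lambda_j\to\Lambda$ pointwise. The required $(a,b)$ exists wherever $\Lambda>0$.

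Put $w=\rho_{j+1}-\rho_j$. Orthogonality of martingale differences gives

$$
\|w\|_2^2=\|\rho_{j+1}\|_2^2-\|\rho_j\|_2^2\le M^{j+1}-1 .
$$

The function $w$ has mean zero on each dyadic cube of side $2^{-j}$. By the Poincaré inequality on these cubes, $|\int w\varphi|\le C2^{-j}\|w\|_2\|\nabla\varphi\|_2$ for every Schwartz function $\varphi$. Here and below, $C$ depends only on $p$. Duality gives $\|\widehat w/|\xi|\|_2\le C2^{-j}\|w\|_2$ for the Fourier transform. By the Cauchy–Schwarz inequality,

$$
\int|\widehat w(\xi)|^2|\xi|^{-1}\,d\xi\le C2^{-j}\|w\|_2^2 .
$$

For a bounded real function $W$ supported on $\Gamma$, Parseval's identity in $a$ gives

$$
H(y):=\int W(a,b)\,w(a+by)\,da\,db=\int\widehat w(\xi)\,\overline{\widehat W(\xi,\xi^\top y)}\,d\xi .
$$

If $y$ is uniform on $I_0$, then $\xi^\top y$ has density at most $\sqrt p/|\xi|$. Using the Cauchy–Schwarz inequality and then Plancherel's theorem, we obtain

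$$
\int_{I_0}H^2\le\int\frac{|\widehat w(\xi)|^2}{|\xi|}\,d\xi\cdot\int\!\!\int_{I_0}|\xi|\,|\widehat W(\xi,\xi^\top y)|^2\,dy\,d\xi\le C2^{-j}\|w\|_2^2\,\|W\|_2^2.\tag{11}
$$

Replacing one factor at a time writes $\Lambda_{j+1}-\Lambda_j$ as a sum of $n$ terms. The $i$th term is $H(x_i)$ with

$$
W(a,b)=1_\Gamma(a,b)\prod_{r<i}\rho_{j+1}(a+bx_r)\prod_{r>i}\rho_j(a+bx_r).
$$

This $W$ does not depend on $x_i$, and $\|W\|_2\le M^{(j+1)(n-1)}$. Apply (11), integrate over the other coordinates, and sum over $i$ and $j$. The result is

$$
\big\|\Lambda-|\Gamma|\big\|_{L^2(I_0^n)}\le Cn\sum_{j\ge0}2^{-j/2}M^{(j+1)(n-1)}(M^{j+1}-1)^{1/2}.
$$

As $s\to1$ we have $M\to1$, and the right side tends to zero by dominated convergence. Chebyshev's inequality now gives $|\{\Lambda=0\}|\le\eta$ for $s$ close to one, uniformly in $S$. ∎

### A.2. Proof of Lemma 5

We use the double sampling method of Vapnik and Chervonenkis (1971). All events below are semialgebraic, hence measurable. Let $T=\lceil k/\delta\rceil$, and let $Y_1,\ldots,Y_T$ be independent and uniform on $I_0$. Call $\{i\le T:q(Y_i)\in A\}$ the trace of $q$.

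A trace is determined by the signs of $q(Y_i)-e$, where $e$ runs over the finite endpoints of the intervals forming $A$. These are at most $2NT$ affine functions of the $d$ coefficients of $q$. So there are at most $C_d(NT)^d$ traces.

Let $\Omega_1$ be the event that some trace contains $\{1,\ldots,k\}$. Let $\Omega_2$ be the event that some trace of size at most $3k$ contains it. Given $Y_1,\ldots,Y_k$ for which $\Omega_1$ occurs, fix a corresponding $q$. The expected number of further indices in its trace is at most $(T-k)\delta\le k$. Markov's inequality gives $\mathbb P(\Omega_2)\ge\mathbb P(\Omega_1)/2$.

By exchangeability, $\mathbb P(\Omega_2)$ is unchanged if $\{1,\ldots,k\}$ is replaced by an independent, uniformly chosen set of $k$ indices. Such a set lies in a given set of size at most $3k$ with probability at most $(3k/T)^k\le(3\delta)^k$. Hence

$$
\mathbb P(\Omega_1)\le2C_d(NT)^d(3\delta)^k,
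$$

and $T\le2k/\delta$ gives the stated bound. ∎

### A.3. Proof of Theorem 3

Write $f(y)=f_0(y^\top y)$ and $\sigma=(\det\Sigma)^{1/2}$. Relation (4) holds with $b^{-np}$ in place of $b^{-n}$. Relation (5) holds with the second component at $x_1-\Sigma^{1/2}z$.

*Part (a).* Lemmas 1 and 2 were proved in $\mathbb R^p$. The proof of Lemma 3 therefore applies with this meaning of $\sigma$, the suprema being taken over all $\Sigma$ with $\sigma\le\epsilon$. We obtain $f\le v_0$ and (9), where we may take $\epsilon\le1\le v_0$.

Bounds on the determinant do not confine $\Sigma$ to a compact set, so one more step is needed. Choose $\eta\in(0,1)$ with

$$
\log(v_0/\epsilon)+\tfrac12\log\eta<K_0 .
$$

By C5\*, there is $T$ with $f_0\le\epsilon\eta$ on $[T^2,\infty)$. Suppose $\sigma\ge\epsilon$ and $\Sigma$ has an eigenvalue at most $\delta$, with unit eigenvector $e$. Then

$$
(x-\mu)^\top\Sigma^{-1}(x-\mu)\ge\{e^\top(x-\mu)\}^2/\delta .
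$$

So the mixture density is at most $\eta$ outside $m$ slabs of width $2T\sqrt\delta$, and at most $v_0/\epsilon$ everywhere.

The true law is absolutely continuous, so the probability of a slab tends to zero uniformly with its width. Slabs form a Vapnik–Chervonenkis class, so their empirical probabilities converge uniformly, almost surely. For a suitable $\delta>0$ and all large $n$, any $m$ such slabs therefore contain at most $n/2$ observations. On this part of the parameter space,

$$
n^{-1}\ell_n(\Psi,\Sigma)\le\log(v_0/\epsilon)+\tfrac12\log\eta<K_0 .
$$

We may thus restrict $\Sigma$ to the compact set of matrices with smallest eigenvalue at least $\delta$ and determinant at most $\Delta^2$. The argument following (9) now applies, with this set in place of $[\epsilon,\Delta]$ and with locations in the one-point compactification of $\mathbb R^p$.

*Part (b).* For necessity, follow the proof of Theorem 2(a) with $I$ a parallelepiped of volume $R$. The sets $J$ are now the images of dyadic cubes under an affine map of $I_0$ onto $I$. The maximizing $J$ again satisfies $|J|\ge R^{1-1/(4n)}$, and Lemma 4 applies.

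Write $\tau(a+by)=B(y-\mu)$ and set $\Sigma=(B^\top B)^{-1}$. The corresponding component density is $|\det B|\,f\{B(y-\mu)\}$, and $1/\sigma=b^p|J|$. Thus

$$
L_{2,n}(x)\ge(2\cdot4^p)^{-n}f(z_0)R^{1/2}
$$

outside a set of measure at most $\eta$, and the conclusion follows as before.

For sufficiency, define $A_R\subset[0,\infty)$ from $h$ as in the proof of Theorem 2(b). Use the polynomials

$$
q(y)=(y-\mu)^\top\Sigma^{-1}(y-\mu),\qquad R\le1/\sigma<2R .
$$

The map $y\mapsto\Sigma^{-1/2}(y-\mu)$ sends $I_0$ onto a parallelepiped of volume $1/\sigma$. So C3′\* gives $|\{y\in I_0:q(y)\in A_R\}|\le R^{-\gamma}$. Lemma 5 and the Borel–Cantelli lemma yield the same likelihood bound $(v_0/\sigma)^{mk}(8\sigma^\gamma)^{n-mk}$ for small $\sigma$, and E\* follows. ∎
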